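\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\FB}{\operatorname{FB}}
\newcommand{\SB}{\operatorname{SB}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\row}{\operatorname{row}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cU}{\mathcal U}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\dd}{\,\mathrm d}

\title{The Second Best Loses at Most Half the Bargaining Range\\ in Matching Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

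\begin{document}
\maketitle

\begin{abstract}
This paper bounds the gains from trade (GFT) that incentives and budget balance destroy in a matching market with independent one-dimensional types in $[0,1]$ and downward-closed feasibility constraints. Bei, Li, Wu, and Zhou proved that the second best keeps at least half of the first-best GFT. We strengthen their theorem instance by instance. Each efficient trade has an interval of prices, between its cost and its value, that no rival bid or ask excludes. We prove that the second best loses at most half of the expected total length of these intervals.

When all matchings of the trading graph are feasible, this length is the expected VCG deficit, and we show further that trades linked by alternating cycles need only be counted once. In a double auction, the loss is therefore at most half the expected length of the market-clearing price interval, however many units are traded. The bound implies the half guarantee and is tight for every ratio of interval length to first-best GFT. It extends to markets with an outside subsidy. For double auctions whose $n$ buyers and $n$ sellers share an arbitrary prior, we show that the worst-case relative loss is $\Theta(n^{-3/2})$.
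\end{abstract}

\section{Introduction}

A matching market creates value by pairing buyers with sellers whose costs lie below the buyers' values. The sum of these differences is the \emph{gains from trade} (GFT), and its expected maximum is the \emph{first best}, $\FB$. When values and costs are private, $\FB$ is generally out of reach for mechanisms that are Bayesian incentive compatible (BIC), interim individually rational (interim IR), and budget balanced~\cite{MS83}. The most that such mechanisms can achieve is the \emph{second best}, $\SB$.

The worst case of $\SB/\FB$ was settled in 2026. Liu, Qin, Ren, and Wang~\cite{LQRW26} showed that it is $1/2$ in bilateral trade. Bei, Li, Wu, and Zhou~\cite{BLWZ26} proved $\SB\ge\FB/2$ for matching markets with downward-closed constraints, and Bergemann, Cai, Wang, Wu, and Xu~\cite{BCWWX26} extended this to multi-dimensional types.

These theorems give every market the same guarantee. Yet their tight examples have one buyer facing one seller, whereas large double auctions with smooth priors lose almost nothing~\cite{GS89,McA92}. This suggests a sharper question:
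\begin{quote}
\emph{Which part of a given market's surplus is at risk, and how much of that part can be lost?}
\end{quote}
We show that only the surplus whose division is left open by competition is at risk, and that at most half of it is lost.

\subsection{Our results}

We use the model of~\cite{BLWZ26}: unit-demand buyers, unit-supply sellers, independent one-dimensional types in $[0,1]$, and a downward-closed family of feasible matchings. The \emph{price interval} of a first-best trade consists of the prices between its cost and its value that are above the best rival bid and below the best rival ask. Let $D$ be the expected total length of these intervals.

In a \emph{graph market}, where all matchings of the trading graph are feasible, trades linked by alternating cycles form a \emph{block} and share one interval. In other markets each trade is its own block. The \emph{bargaining range} $\Lambda$ is the expected total length with each block counted once. Thus $\Lambda\le D\le\FB$.

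\begin{theorem}[informal]
Every market in this model satisfies
\[
\SB\ge\FB-\tfrac12\Lambda .
\]
For each $\lambda\in[0,1]$, the infimum of $\SB/\FB$ over markets with $\Lambda=\lambda\FB$ is exactly $1-\lambda/2$.
\end{theorem}

The main theorem of~\cite{BLWZ26} follows from $\Lambda\le\FB$, and our guarantee is strictly larger whenever $\Lambda<\FB$. It is achieved by a dominant-strategy, ex-post IR mechanism with no expected deficit. No regularity or market-size assumption is needed.

\begin{corollary}[informal]
\leavevmode
\begin{enumerate}
\item In a graph market, $\FB-\SB$ is at most half the expected deficit of the VCG mechanism.
\item In a double auction, $\FB-\SB$ is at most half the expected length of the market-clearing price interval.
\item In a graph market with $L$ goods, each offered by $n$ sellers whose cost densities are at least $\kappa$ on $[0,1]$, we have $\FB-\SB\le L/(\kappa n)$ for all buyer priors.
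\item In a double auction with $n$ buyers, $n$ sellers, and a common prior, $\SB\ge\bigl(1-\frac{2}{\sqrt\pi}n^{-3/2}\bigr)\FB$.
\end{enumerate}
\end{corollary}

We also prove that the order $n^{-3/2}$ is optimal over common priors. For comparison, always cancelling the marginal trade loses a fraction of order $1/n$ when types are uniform on $\{0,1\}$.

\paragraph{Subsidized markets.}
Let $\gamma$ be the subsidy--efficiency frontier of~\cite{BLWZ26}, who guarantee GFT $\FB\cdot\gamma(s/\FB)$ with a subsidy $s$. We raise this to $\FB-D+D\,\gamma(s/D)$, which is tight for every positive value of $D/\FB$ and every value of $s/\FB$.

\subsection{Technical overview}

As in~\cite{BCWZ17,BLWZ26}, we attach a multiplier $\alpha$ to the budget constraint and bound the Lagrangian for each $\alpha$. There are two new steps.
\begin{itemize}
\item \textbf{A contraction with two arms.} In~\cite{BLWZ26}, the rank-space region where an edge is efficient is shrunk by two random factors derived from one Beta variable. This keeps a fraction $g>1/2$ of the surplus. We use the same factors but add two arms to the region. One contains buyers whose value exceeds the rival ask, and it is shrunk only in the buyer's direction. The other is its mirror image. We then account for surplus and rents one price at a time. Prices inside the price interval keep the fraction $g$, and all other prices keep their full surplus.
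\item \textbf{A block behaves like one trade.} In a block of $k$ trades we cancel at most the lowest-value buyer and the highest-cost seller. The rents of this pair are paid $k$ times, while the other trades supply revenue. The two effects combine into a bilateral problem for the pair, with the normalized multiplier $a=\alpha/(1+\alpha)$ replaced by $ak$. The block therefore loses no more than the bound for a single trade.
\end{itemize}

\subsection{Related work}

\paragraph{Worst-case ratios.}
The first constant guarantee for bilateral trade is due to Deng, Mao, Sivan, and Wang~\cite{DMSW22}. In matching markets, the generalized random-offerer mechanism achieves a tight $1/e$~\cite{BWZ26}. Liu, Qin, and Wang~\cite{LQW26} transfer bilateral guarantees to matching markets and obtain better constants for restricted priors, such as about $0.7249$ for buyers with monotone hazard rates. Their bounds and ours are incomparable, since theirs use the shape of the priors and ours uses competition. The model of~\cite{BCWWX26} is broader than ours, and its guarantee is $\FB/2$.

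\paragraph{Large markets and competitive prices.}
Cancelling the marginal trade is McAfee's idea~\cite{McA92}, and it was extended to matching markets in~\cite{BCGZ18}. For double auctions with smooth priors that are identical on each side, an absolute loss of order $1/n$ is classical and optimal~\cite{McA92,RSW94,SW02}. Tatur~\cite{Tat05} studies the asymptotic trade-off between deficit and inefficiency. VCG transfers are the extreme competitive prices of an assignment market~\cite{Dem82,Leo83}, and the gap between those prices in random markets is studied in~\cite{KSS14}. Our blocks are Dulmage--Mendelsohn components~\cite{DM58}. Price-by-price accounting is a standard device, used recently for deficits in~\cite{LHB26}.

\paragraph{Relation to the half guarantee.}
The Beta law, the coefficient $g$, the frontier $\gamma$, and the plan of modifying the first-best matching locally all come from~\cite{BLWZ26}. Our tight instances are built from the power-law distributions of~\cite{LQRW26}. The arms, the block reduction, and the bounds in terms of $\Lambda$ and $D$ are, to our knowledge, new.

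\paragraph{Organization.}
Section~2 defines price intervals and blocks. Section~3 introduces the mechanisms. Section~4 proves the main bound and its applications. Section~5 treats subsidies and tightness, and Section~6 concludes. The appendix proves the lower bound for common priors.

\section{Preliminaries}

\subsection{Model and setup}

An instance has finite sets $B$ of buyers and $S$ of sellers, edges $E\subseteq B\times S$, and a nonempty downward-closed family $\cF$ of matchings in $E$. Buyer $i$ has value $v_i$ and seller $j$ has cost $c_j$. These types are independent, with arbitrary Borel distributions on $[0,1]$. We write $t_h$ for the type of agent $h$ and $t$ for the profile. The GFT of a matching $M$ is $\sum_{(i,j)\in M}(v_i-c_j)$. Its maximum over $\cF$ is $W(t)$, and $\FB=\E[W(t)]$.

The instance is a \emph{graph market} if $\cF$ contains every matching in $E$. A graph market with $E=B\times S$ is a \emph{double auction}.

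\subsection{Incentives, rationality, and balancing}

Agents are risk neutral and have quasilinear utilities. Let $\SB$ be the supremum of expected GFT over BIC, interim-IR mechanisms whose transfers balance at every report profile. For $s\ge0$, define $\SB_s$ in the same way, but require only that the expected deficit be at most $s$.

\begin{lemma}[\cite{BN09,BCWZ17}; {\cite[Lemma 2.3]{BLWZ26}}]\label{lem:balance}
If an allocation rule has BIC and interim-IR transfers with no expected deficit, then it has BIC and interim-IR transfers, possibly of either sign, that balance at every report profile. Hence $\SB=\SB_0$.
\end{lemma}

\subsection{First-best matchings and price intervals}

The \emph{holders} $H(M)$ of a matching $M$ are its matched buyers and its unmatched sellers. Fix distinct numbers $\varepsilon_h$, with those of all sellers above those of all buyers. For any real profile $t$, let $M^*(t)$ maximize GFT over $\cF$. Ties are broken by maximizing $\sum_{h\in H(M)}\varepsilon_h$, and then by a fixed order on $\cF$. Every edge of $M^*(t)$ has $v_i>c_j$, since otherwise deleting it would be preferred.

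\begin{lemma}[Stability; cf.\ {\cite[Lemma 4.1]{BLWZ26}}]\label{lem:stable}
Raising the value of a buyer matched in $M^*(t)$, or lowering the cost of a seller matched in $M^*(t)$, does not change $M^*(t)$.
\end{lemma}
\begin{proof}
All matchings that cover the agent gain the same amount, and the others gain nothing.
\end{proof}

Let $W^{j\setminus i}(t)$ be the largest GFT of a feasible matching that covers $j$ but not $i$, or $-\infty$ if there is none. Define $W^{i\setminus j}(t)$ symmetrically.

\begin{definition}[Price interval]
For a trade $e=(i,j)\in M^*(t)$, the \emph{rival bid}, \emph{rival ask}, and \emph{price interval} are
\[
u_e=v_i-W+W^{j\setminus i},\qquad d_e=c_j+W-W^{i\setminus j},\qquad P_e=[c_j,v_i]\cap[u_e,d_e].
\]
The interval is empty if $u_e>d_e$.
\end{definition}

Thus $u_e$ is the value below which $i$ would lose to a matching that uses $j$ without her. The meaning of $d_e$ is symmetric.

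\begin{definition}[Blocks]
In a graph market, draw an arc from trade $(i,j)\in M$ to trade $(i',j')\in M$ whenever $(i,j')\in E$. The \emph{blocks} of $M$ are the strongly connected components of this digraph. In any other market, the blocks are the single trades.
\end{definition}

Lemma~\ref{lem:region} shows that all trades in a block $N$ of $M^*(t)$ have the same price interval $P_N$. We set
\[
\Lambda=\E\Bigl[\sum_{\text{blocks }N\text{ of }M^*(t)}|P_N|\Bigr],
\qquad
D=\E\Bigl[\sum_{e\in M^*(t)}|P_e|\Bigr].
\]
Since $P_e\subseteq[c_j,v_i]$, we have $\Lambda\le D\le\FB$.

\section{Reduction Rules and Their Lagrangian}\label{sec:rules}

Call a function of $(v,c)\in\R^2$ \emph{monotone} if it is nondecreasing in $v$ and nonincreasing in $c$. A set is monotone if its indicator is. For a block $N$ with buyers $I$ and sellers $J$, write
\[
k=|N|,\qquad V=\min_{i\in I}v_i,\qquad C=\max_{j\in J}c_j,\qquad \Gamma=\sum_{i\in I}v_i-\sum_{j\in J}c_j .
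\]
The \emph{marginal} buyer and seller of $N$ are those attaining $V$ and $C$, with ties broken by index.

\begin{definition}
A \emph{reduction rule} assigns a monotone function $x:\R^2\to[0,1]$ to each matching $M$, each block $N$ of $M$, and each profile of the agents outside $N$. The assignment is Borel, and $x$ vanishes when $v<0$ or $c>1$.

The rule draws $\zeta$ uniformly from $[0,1)$ and computes $M^*(t)$. It keeps a block whole if $\zeta<x(V,C)$. Otherwise it removes the block's marginal buyer and seller and rematches the rest of the block. Agents who trade pay or receive their threshold reports for the given $\zeta$. There are no other transfers.
\end{definition}

For a function $x$ as above, put
\[
U_B(v,c)=\int_{-\infty}^v x(y,c)\dd y,\qquad U_S(v,c)=\int_c^\infty x(v,y)\dd y .
\]
Both vanish wherever $x$ does, by monotonicity.

\begin{lemma}\label{lem:rule}
A reduction rule is feasible, and for every $\zeta$ it is dominant-strategy incentive compatible and ex-post IR. Fix a profile and a block of $M^*(t)$, and average over $\zeta$. With $x,U_B,U_S$ evaluated at $(V,C)$, the block has
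\begin{align}
\text{GFT}&=\Gamma-(1-x)(V-C),\label{eq:gft}\\
\text{total utility}&\le\Gamma-k(V-C)+k(U_B+U_S).\label{eq:util}
\end{align}
Its contribution to the budget is therefore at least
\begin{equation}\label{eq:budget}
(k-1+x)(V-C)-k(U_B+U_S).
\end{equation}
\end{lemma}

\begin{proof}
Single trades can be deleted because $\cF$ is downward closed. In a larger block, take a simple path from the trade of the marginal seller to the trade of the marginal buyer. Give each buyer on the path, except the last, the item of the next trade. This unmatches exactly the two marginal agents.

Fix $\zeta$ and all reports but that of buyer $i$. By Lemma~\ref{lem:stable}, the reports at which $M^*$ covers $i$ form an upper interval on which $M^*$ is constant. Her block and its function $x$ are constant there too. She is served if she is not marginal or if $\zeta<x(V,C)$, and both conditions persist when her report rises. Sellers are symmetric. Threshold payments thus give truthfulness and ex-post IR~\cite{Mye81}.

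Equation~\eqref{eq:gft} is immediate. Buyer $i$'s expected utility is the integral of her service probability over reports $y\in[0,v_i]$. For $y<V$, either $M^*$ does not cover her, or $M^*$ is unchanged and she is marginal. In both cases her service probability is at most $x(y,C)$. Her utility is therefore at most $v_i-V+U_B$. Similarly, seller $j$'s utility is at most $C-c_j+U_S$. Summing gives~\eqref{eq:util}, and the budget is GFT minus utility.
\end{proof}

Let $\cG$, $\cU$, and $\cB=\cG-\cU$ denote a rule's expected GFT, total utility, and budget.

\begin{lemma}\label{lem:dual}
If $\FB>0$ and $s\ge0$, there is an $\alpha\ge0$ such that
\[
\sup\{\cG:\cB\ge-s\}=\sup\{\cG+\alpha\cB\}+\alpha s,
\]
where both suprema range over reduction rules.
\end{lemma}

\begin{proof}
Service probabilities, and hence $\cG$ and $\cB$, are affine in the functions $x$. So the attainable pairs $(\cG,\cB)$ form a bounded convex set. By Lagrangian duality under Slater's condition, it suffices to find a rule with $\cB>0$.

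Every block has $V>C$. Since $\FB>0$, there are rationals $0\le p_1<p_2\le1$ such that, with positive probability, some block has $C\le p_1$ and $V\ge p_2$. Use $x=\1\{v\ge p_2,\ c\le p_1\}$ for all blocks. Then~\eqref{eq:budget} equals $k(p_2-p_1)$ when $x=1$, and it is nonnegative when $x=0$.
\end{proof}

\section{The Second Best Loses at Most Half the Bargaining Range}\label{sec:main}

We first describe the types at which a given block is efficient. We then state a bound for a single buyer--seller pair and apply it to the marginal pair of each block.

\subsection{First-best block-selection regions}

\begin{lemma}\label{lem:region}
Let $M$ equal $M^*(t)$ for some $t$, let $N$ be a block or a single trade of $M$, and fix the types outside $N$. There are numbers $u,d\in[-\infty,\infty]$, a monotone Borel set
\[
\Omega\subseteq\{(v,c):v\ge u,\ c\le d,\ v>c\},
\]
and, for each agent of $N$, a condition on her own type, called \emph{eligibility}, such that:
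\begin{enumerate}
\item[(a)] $M^*(t)=M$ if and only if all agents of $N$ are eligible and $(V,C)\in\Omega$;
\item[(b)] if $M^*(t)=M$, then $P_e=[C,V]\cap[u,d]$ for every $e\in N$.
\end{enumerate}
In a graph market, $P_e$ is nonempty, and its endpoints are the VCG payment of the buyer of $e$ and the VCG receipt of its seller.
\end{lemma}

\begin{proof}
\emph{A single trade $e=(i,j)$.} Declare every type eligible, and let $\Omega$ be the set of $(v_i,c_j)$ at which $M^*=M$. It is monotone by Lemma~\ref{lem:stable}. On $\Omega$, the quantities $W-(v_i-c_j)$, $W^{j\setminus i}+c_j$, and $W^{i\setminus j}-v_i$ are constant. So $u_e$ and $d_e$ are constants, which we call $u$ and $d$. Optimality of $M$ gives $v_i\ge u$ and $c_j\le d$.

\emph{A block of a graph market.} Say that a seller \emph{accepts} only her own item, and that a buyer accepts the items of her neighbors. The holder sets are the sets of agents to whom the items can be assigned bijectively and acceptably. They are thus the bases of a transversal matroid. The GFT of a matching is the total type of its holders minus $\sum_{j\in S}c_j$.

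Write $h\succ\ell$ if $(t_h,\varepsilon_h)$ is lexicographically larger than $(t_\ell,\varepsilon_\ell)$. Note that $M$ comes first in the fixed order among matchings with holder set $H(M)$. By the exchange criterion for a maximum-weight basis, $M^*(t)=M$ if and only if $h\succ\ell$ for all $h\in H(M)$ and $\ell\notin H(M)$ such that $H(M)-h+\ell$ is a basis.

Draw an arc from each agent to the holder, under $M$, of each item she accepts. By the augmenting-path criterion, $H(M)-h+\ell$ is a basis exactly when $\ell$ reaches $h$. Hence
\begin{equation}\label{eq:exchange}
M^*(t)=M\iff h\succ\ell\ \text{ whenever a non-holder $\ell$ reaches a holder $h$.}
\end{equation}

The buyers in $I$ reach one another, and the only arc leaving a seller in $J$ goes to her partner. So all buyers in $I$ are reached by the same non-holders, namely $J$ and a set $A^-$ of agents outside $N$. Likewise, all sellers in $J$ reach the same holders, namely $I$ and a set $A^+$ of agents outside $N$. Put
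\[
u=\max_{\ell\in A^-}t_\ell,\qquad d=\min_{h\in A^+}t_h,
\]
with $\max\varnothing=-\infty$ and $\min\varnothing=\infty$. Call $i\in I$ eligible if $i\succ\ell$ for all $\ell\in A^-$. Call $j\in J$ eligible if $h\succ j$ for all $h\in A^+$. The comparisons between $I$ and $J$ say that $V>C$. Take $\Omega=\{v\ge u,\ c\le d,\ v>c\}$ if the comparisons among outside agents hold, and $\Omega=\varnothing$ otherwise. This proves (a).

Now let $M^*(t)=M$ and $e=(i,j)\in N$. By~\eqref{eq:exchange} and Lemma~\ref{lem:stable}, the infimum of the reports at which $i$ is matched is $\max\{u,C\}$. This infimum is also her VCG payment $v_i-W+W_{-i}$, where $W_{-i}$ is the optimum without $i$. Any matching that avoids $i$ and $j$ can be extended by $e$, so $M-e$ is the best such matching. Hence $W_{-i}=\max\{W^{j\setminus i},\,W-v_i+c_j\}$, and
\[
\max\{u,C\}=\max\{u_e,c_j\}.
\]
Symmetrically, the VCG receipt of $j$ is $\min\{d,V\}=\min\{d_e,v_i\}$. This proves (b). Finally, every agent of $A^-$ reaches every agent of $A^+$, so $u\le d$ and the interval is nonempty.
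\end{proof}

From now on we replace $u$ by $\max\{u,0\}$, $d$ by $\min\{d,1\}$, and $\Omega$ by $\Omega\cap\{v\ge0,\ c\le1\}$. Statements (a) and (b) are unaffected for types in $[0,1]$.

\subsection{A Lagrangian bound for one pair}

For $b\in[0,1)$ and $z=1-b$, let
\[
g(b)=\frac1{z\,\mathrm B(z,z)},
\]
where $\mathrm B$ is the Beta function. This is the coefficient $g_\alpha$ of~\cite{BLWZ26} at $b=\alpha/(1+\alpha)$. We have $g(0)=1$, and
\[
z\,\mathrm B(z,z)=2z\int_0^1y^{z-1}(1-y)^z\dd y=\frac{2\,(z!)^2}{(2z)!}.
\]
The integral form shows that $g(b)>1/2$. The factorial form shows that $g(b)\to1/2$ as $b\to1$. Also $g(b)\le1$, since $\mathrm B(z,z)\ge1/z$.

\begin{lemma}\label{lem:pair}
Let $V,C$ be independent bounded random variables, let $u,d\in\R$, and let $\Omega\subseteq\{v\ge u,\ c\le d,\ v>c\}$ be a monotone Borel set. For every $b\in[0,1)$ there is a monotone $x:\R^2\to[0,1]$, vanishing outside $\Omega$, such that
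\[
\E\bigl[x\cdot(V-C)-b(U_B+U_S)\bigr]
\ge(1-b)\,\E\Bigl[\1_\Omega\cdot\Bigl(V-C-(1-g(b))\,\bigl|[C,V]\cap[u,d]\bigr|\Bigr)\Bigr].
\]
All functions are evaluated at $(V,C)$.
\end{lemma}

If $b=0$, take $x=\1_\Omega$. The same choice works if $u\ge d$, because then $U_B+U_S\le(V-u)+(d-C)\le V-C$ on $\Omega$. For the construction, assume that $b>0$ and $u<d$, and write $g=g(b)$.

\paragraph{Rank-space representation.}
For a price $p$, put
\[
\rho_p=\Pr[V>p],\qquad\sigma_p=\Pr[C<p],\qquad R_p=[0,\rho_p)\times[0,\sigma_p).
\]
For $\rho,\sigma\in[0,1)$, define $Q_B(\rho)=\inf\{p:\rho_p\le\rho\}$ and $Q_S(\sigma)=\sup\{p:\sigma_p\le\sigma\}$. Then
\begin{equation}\label{eq:quantile}
Q_B(\rho)>p\iff\rho<\rho_p,\qquad Q_S(\sigma)<p\iff\sigma<\sigma_p .
\end{equation}
The following are down-sets of $[0,\infty)^2$:
\[
\cD=\{(\rho,\sigma)\in[0,1)^2:(Q_B(\rho),Q_S(\sigma))\in\Omega\},\qquad
\cD_B=\cD\cap\{\rho<\rho_d\},\qquad
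\cD_S=\cD\cap\{\sigma<\sigma_u\}.
\]
In $\cD_B$ the value exceeds the rival ask, and in $\cD_S$ the cost is below the rival bid. For a down-set $\mathcal A$, let $\col_{\mathcal A}(\rho)$ and $\row_{\mathcal A}(\sigma)$ be the lengths of its vertical and horizontal sections, and let $|\mathcal A|$ be its area. Write $(y,y')\mathcal A$ for its image under $(\rho,\sigma)\mapsto(y\rho,y'\sigma)$.

\paragraph{The contraction with two arms.}
Draw $Z\sim\operatorname{Beta}(z,z)$, set $\theta=Z^b$ and $\eta=(1-Z)^b$, and define
\begin{equation}\label{eq:arms}
\cX=(\theta,\eta)\cD\ \cup\ (\theta,1)\cD_B\ \cup\ (1,\eta)\cD_S .
\end{equation}
This is a random down-set contained in $\cD$. The first term is the contraction of~\cite{BLWZ26}, and the other two are the arms. The contribution of price $p$ to the Lagrangian will be bounded below by
\[
\Phi(p)=|\cX\cap R_p|-b\,\1\{p>u\}\,\rho_p\col_\cX(\rho_p)-b\,\1\{p<d\}\,\sigma_p\row_\cX(\sigma_p).
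\]

\begin{lemma}[Prices inside the interval]\label{lem:inside}
If $u<p<d$, then $\E\,\Phi(p)\ge zg\,|\cD\cap R_p|$.
\end{lemma}

\begin{lemma}[Prices outside the interval]\label{lem:outside}
If $p>d$ or $p<u$, then $\E\,\Phi(p)\ge z\,|\cD\cap R_p|$.
\end{lemma}

These two lemmas are proved in Section~\ref{sec:levels}.

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Let $\xi,\xi'$ be independent and uniform on $(0,1)$. Give reports the ranks
\[
\rho(v)=\Pr[V>v]+\xi\Pr[V=v],\qquad\sigma(c)=\Pr[C<c]+\xi'\Pr[C=c].
\]
Then $\rho(\cdot)$ is nonincreasing and $\sigma(\cdot)$ is nondecreasing. The ranks $\rho(V)$ and $\sigma(C)$ are independent and uniform, and almost surely $Q_B(\rho(V))=V$ and $Q_S(\sigma(C))=C$. Define
\[
x(v,c)=\1_\Omega(v,c)\,\Pr_{Z,\xi,\xi'}\bigl[(\rho(v),\sigma(c))\in\cX\bigr].
\]
This function is monotone. Since $\cX\subseteq\cD$, the factor $\1_\Omega$ is almost surely redundant at $(V,C)$.

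On $\Omega$ we have $V-C=\int\1\{C<p<V\}\dd p$. So~\eqref{eq:quantile} gives
\[
\E[x\cdot(V-C)]=\int\E\,|\cX\cap R_p|\dd p .
\]
For all but countably many $p$ we have $\rho(p)=\rho_p$. Independence of $V$ and $C$ then yields
\[
\E\,U_B=\int\rho_p\,\E[x(p,C)]\dd p\le\int_u^\infty\rho_p\,\E\col_\cX(\rho_p)\dd p,
\]
and $\E\,U_S$ is bounded symmetrically. The left side of the lemma is therefore at least
\[
\int\E\,\Phi(p)\dd p\ \ge\ z\int|\cD\cap R_p|\dd p-z(1-g)\int_u^d|\cD\cap R_p|\dd p .
\]
Since $|\cD\cap R_p|=\Pr[(V,C)\in\Omega,\ C<p<V]$, this is the right side of the lemma.
\end{proof}

\subsection{From one pair to the whole market}

For $a\in[0,1)$ and an integer $k\ge1$, define
\[
\beta_k(a)=\begin{cases}\dfrac{1-ak}{1-a}\,\bigl(1-g(ak)\bigr),&ak<1,\\[2mm]0,&ak\ge1.\end{cases}
\]
Then $0\le\beta_k(a)<1/2$, and $\beta_1(a)=1-g(a)$.

\begin{proposition}\label{prop:lagr}
For every $\alpha\ge0$ and $a=\alpha/(1+\alpha)$, some reduction rule satisfies
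\[
\cG+\alpha\cB\ \ge\ \FB-\E\Bigl[\sum_{\text{blocks }N\text{ of }M^*(t)}\beta_{|N|}(a)\,|P_N|\Bigr].
\]
\end{proposition}

\begin{proof}
Note that $\cG+\alpha\cB=(\cG-a\,\cU)/(1-a)$. Fix $M$, a block $N$ of $M$, and the types outside $N$. By~\eqref{eq:gft} and~\eqref{eq:util}, on the event $M^*(t)=M$ the block contributes to $\cG-a\,\cU$ at least
\begin{equation}\label{eq:block}
(1-a)\Gamma-(1-ak)(V-C)+\bigl[x\cdot(V-C)-ak\,(U_B+U_S)\bigr].
\end{equation}
If $ak\ge1$, take $x=0$. Then~\eqref{eq:block} is at least $(1-a)\Gamma$.

Suppose that $ak<1$, and take $u,d,\Omega$ from Lemma~\ref{lem:region}. We may assume $\Omega\ne\varnothing$, since otherwise the event is empty. Let $\widetilde V=V$ if all buyers of $N$ are eligible, and $\widetilde V=-1$ otherwise. Let $\widetilde C=C$ if all sellers of $N$ are eligible, and $\widetilde C=2$ otherwise. Given the outside types, $\widetilde V$ and $\widetilde C$ are independent. The event $M^*(t)=M$ is exactly $(\widetilde V,\widetilde C)\in\Omega$, and on it $(\widetilde V,\widetilde C)=(V,C)$.

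Choose $x$ by applying Lemma~\ref{lem:pair} to $(\widetilde V,\widetilde C)$ with $b=ak$. This choice is Borel in the outside types, because $x$ is obtained from $u,d,\Omega$ and the two distribution functions by Borel operations and integration. The functions $x,U_B,U_S$ vanish outside $\Omega$. Hence the lemma bounds the expectation of the bracket in~\eqref{eq:block} over the event $M^*(t)=M$. The terms $(1-ak)(V-C)$ cancel, and the block contributes in expectation at least
\[
\E\Bigl[\1\{M^*(t)=M\}\Bigl((1-a)\Gamma-(1-ak)\bigl(1-g(ak)\bigr)|P_N|\Bigr)\Bigr].
\]
Average over the outside types, sum over $M$ and $N$, and divide by $1-a$. The terms $\Gamma$ add up to $\FB$.
\end{proof}

\begin{theorem}[Main bound]\label{thm:main}
Every instance has a reduction rule with $\cB\ge0$ and $\cG\ge\FB-\Lambda/2$. Consequently,
\[
\SB\ \ge\ \FB-\tfrac12\Lambda\ \ge\ \FB-\tfrac12D\ \ge\ \tfrac12\FB .
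\]
\end{theorem}

\begin{proof}
Suppose that $\Lambda>0$, so that $\FB>0$. Take $\alpha$ from Lemma~\ref{lem:dual} with $s=0$. By Proposition~\ref{prop:lagr},
\[
\sup\{\cG:\cB\ge0\}\ \ge\ \FB-\Lambda\max_{1\le k\le|B|}\beta_k(a)\ >\ \FB-\Lambda/2 .
\]
The inequality is strict, so a suitable rule exists.

If $\Lambda=0$, use $x=\1_\Omega$ for every block, which gives $\cG=\FB$. Here $U_B\le V-\max\{u,C\}$ and $U_S\le\min\{d,V\}-C$. So~\eqref{eq:budget} is at least $-k|P_N|$, which is zero almost surely.

In both cases, Lemmas~\ref{lem:rule} and~\ref{lem:balance} give the bound on $\SB$.
\end{proof}

\paragraph{Remark.}
Lemma~\ref{lem:region} covers single trades in every market. All of the above therefore remains valid, with $D$ in place of $\Lambda$, if each trade is treated as a block.

In this version we can also use known bounds $v_i\ge\underline v_i$ and $c_j\le\overline c_j$ on the supports. Replace $u$ by $\max\{u,\underline v_i\}$ and $d$ by $\min\{d,\overline c_j\}$, and shrink $\Omega$ accordingly. This changes the selection event only on a null set. For bilateral trade with $\underline v\le\overline c$, the proof then gives
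\[
\FB-\SB\le\frac12\int_{\underline v}^{\overline c}\Pr[v>p]\,\Pr[c<p]\dd p .
\]
For positive densities on overlapping intervals, the integral is the least subsidy that permits efficient trade~\cite{MS83}.

\subsection{Proofs of the price-level bounds}\label{sec:levels}

We begin with two properties of the scale factors. Part (a) is the scale identity of~\cite{BLWZ26}. By the symmetry $Z\mapsto1-Z$, both parts also hold with $\theta$ and $\eta$ interchanged.

\begin{lemma}\label{lem:scale}
\leavevmode
\begin{enumerate}
\item[(a)] For bounded Borel $f$, we have $\E[\eta f(\theta)]=\frac{zg}{b}\int_0^1f(y)\,y^{1/b-2}\dd y$. In particular, for $0<y\le1$,
\[
\E[\eta\,\1\{\theta<y\}]=g\,y^{1/b-1},\qquad\E[\eta\theta\,\1\{\theta<y\}]=zg\,y^{1/b}.
\]
\item[(b)] For $0\le y_0<y\le1$, we have $\E[\theta\mid y_0<\theta<y]\ge zy$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $Z$ at $w$ is $zg\,w^{-b}(1-w)^{-b}$. Multiplying by $\eta$ cancels the last factor, and substituting $y=w^b$ gives (a).

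By (a), $\E[\eta(\theta-zy)\1\{\theta<y\}]=0$. Now $\eta$ is a decreasing function of $\theta$. Let $\eta_0>0$ be its value at $\theta=zy$. Then $(\eta_0-\eta)(\theta-zy)\ge0$, and so $\E[(\theta-zy)\1\{\theta<y\}]\ge0$. This is (b) for $y_0=0$. Raising $y_0$ can only raise the conditional mean.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inside}]
Write $r=\rho_p$ and $r'=\sigma_p$. The rectangle $R_p$ contains the disjoint rectangles
\[
T_0=[0,\theta r)\times[0,\eta r'),\qquad T_B=[\theta r,r)\times[0,\eta r'),\qquad T_S=[0,\theta r)\times[\eta r',r').
\]
The set $\cX\cap T_0$ contains $(\theta,\eta)(\cD\cap R_p)$, whose expected area is $zg\,|\cD\cap R_p|$. We show that $T_B$ pays for the buyer's rent:
\begin{equation}\label{eq:pays}
\E\,|\cX\cap T_B|\ \ge\ b\,r\,\E\col_\cX(r).
\end{equation}
By symmetry $T_S$ pays for the seller's rent, and the lemma follows.

We may assume $r>0$. For $y\ge r$, let $f(y)=\max\{\col_\cD(y),\col_{\cD_S}(r)\}$. We claim that $f\le r'$. First, $\col_{\cD_S}(r)\le\sigma_u\le r'$. Second, if $(y,\sigma)\in\cD$ with $y\ge r$, then $Q_S(\sigma)<Q_B(y)\le p$, so $\sigma<r'$ by~\eqref{eq:quantile}.

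For $\theta r\le\rho\le r$, the first and third sets in~\eqref{eq:arms} give $\col_\cX(\rho)\ge\eta f(\rho/\theta)$. At $\rho=r$ this is an equality, because $r/\theta\ge\rho_d$ and so the second set has an empty column. Using $f\le r'$ and Lemma~\ref{lem:scale}(a),
\[
\E\,|\cX\cap T_B|\ \ge\ \E\Bigl[\eta\int_{\theta r}^rf(\rho/\theta)\dd\rho\Bigr]
=\E\Bigl[\eta\theta\int_r^{r/\theta}f(y)\dd y\Bigr]
=zg\int_r^\infty f(y)\Bigl(\frac ry\Bigr)^{1/b}\dd y .
\]
The same lemma and the substitution $y=r/w$ give
\[
b\,r\,\E\col_\cX(r)=b\,r\,\E[\eta f(r/\theta)]
=zg\,r\int_0^1f(r/w)\,w^{1/b-2}\dd w
=zg\int_r^\infty f(y)\Bigl(\frac ry\Bigr)^{1/b}\dd y .
\]
This proves~\eqref{eq:pays}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outside}]
By symmetry we may take $p>d$. Put $r=\rho_p\le\rho_d$. The seller's rent term is absent from $\Phi(p)$, and every point of $\cD$ has $\sigma<\sigma_p$. Let $\varphi(w)=w$ for $w<r$, and $\varphi(w)=zr$ for $w\ge r$. A row of $\cX$ that meets the column at $r$ has length at least $r$. Hence
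\[
\Phi(p)\ge\int_0^1\varphi\bigl(\row_\cX(\sigma)\bigr)\dd\sigma,
\qquad
|\cD\cap R_p|=\int_0^1\min\{r,\row_\cD(\sigma)\}\dd\sigma .
\]
Fix $\sigma$ and put $\mu=\min\{r,\row_\cD(\sigma)\}$. It suffices to prove $\E\,\varphi(\row_\cX(\sigma))\ge z\mu$.

By~\eqref{eq:arms}, $\row_\cX(\sigma)=\theta L(\theta)$, where
\[
L(\theta)=\max\Bigl\{\row_\cD(\sigma/\eta),\ \row_{\cD_B}(\sigma),\ \theta^{-1}\row_{\cD_S}(\sigma/\eta)\Bigr\}.
\]
Since $\eta$ decreases with $\theta$, the function $L$ is nonincreasing. Also $L\ge\row_{\cD_B}(\sigma)\ge\mu$, because $r\le\rho_d$.

Let $A=\{\theta\in(0,1):\theta L(\theta)<r\}$. Outside $A$ we have $\varphi(\theta L(\theta))=zr\ge z\mu$. Because $L$ is nonincreasing, $A$ contains a right neighborhood of each of its points. So $A$ is a countable disjoint union of nondegenerate intervals whose right endpoints are not in $A$.

Consider one such interval, with endpoints $y_0<y$. If $y<1$, then $L(\theta)\ge L(y)\ge r/y\ge\mu/y$ on the interval. If $y=1$, then $L(\theta)\ge\mu=\mu/y$. In either case Lemma~\ref{lem:scale}(b) gives
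\[
\E\bigl[(\theta L(\theta)-z\mu)\,\1\{y_0<\theta<y\}\bigr]\ \ge\ \frac\mu y\,\E\bigl[(\theta-zy)\,\1\{y_0<\theta<y\}\bigr]\ \ge\ 0 .
\]
Summing over the intervals completes the proof.
\end{proof}

\subsection{Applications to graph markets and double auctions}

\begin{corollary}\label{cor:vcg}
In a graph market, $\FB-\SB$ is at most half the expected VCG deficit. In a double auction, it is at most half the expected length of the interval of prices at which demand and supply are equal and positive.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:region}, the expected VCG deficit of a graph market is $D$. In a double auction, all trades form one block. The set $A^-$ consists of the unmatched buyers, and $A^+$ of the unmatched sellers. So $P_N$ is, up to endpoints, the stated interval. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{corollary}\label{cor:goods}
In a graph market, let $S_1,\dots,S_L$ partition the sellers into classes whose members have the same neighbors. If each cost has a density that is at least $\kappa>0$ on $[0,1]$, then
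\[
\FB-\SB\le\sum_{\nu=1}^L\frac1{\kappa\,|S_\nu|}.
\]
\end{corollary}

\begin{proof}
The trading sellers of $S_\nu$ lie in one block $N$. Let $P_\nu(t)$ be its price interval, or $\varnothing$ if no seller of $S_\nu$ trades. Every block arises from some class, so $\Lambda\le\sum_\nu\E|P_\nu|$.

Let $p$ be interior to $P_\nu(t)$, and change the cost of some $j\in S_\nu$ to $p$. We claim that $M^*$ does not change and that $p$ becomes an endpoint of $P_\nu$. We use the notation from the proof of Lemma~\ref{lem:region}.

If $j$ trades, she reaches only the holders in $I\cup A^+$, whose types exceed $p$. So~\eqref{eq:exchange} still holds, and $C$ becomes $p$.

If $j$ does not trade, then $j\in A^+$. A non-holder who reaches $j$ does so through a buyer who accepts the items of $S_\nu$. That non-holder therefore reaches $I$, lies in $J\cup A^-$, and has type below $p$. Again~\eqref{eq:exchange} still holds, and $d$ becomes $p$.

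Conditioning on the other agents' types, the claim gives
\[
\Pr[c_j\text{ is an endpoint of }P_\nu]\ge\kappa\,\E|P_\nu| .
\]
Costs are almost surely distinct, so at most two of them are endpoints. Thus $\kappa|S_\nu|\,\E|P_\nu|\le2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{theorem}[Common priors]\label{thm:common}
Consider double auctions with $n$ buyers and $n$ sellers whose types all have the same distribution on $[0,1]$. For every such distribution,
\[
\FB-\SB\le\frac{2}{\sqrt\pi\,n^{3/2}}\,\FB .
\]
Conversely, there is an absolute constant $c_0>0$ such that, for each $n$, some distribution has $\FB-\SB\ge c_0n^{-3/2}\FB>0$.
\end{theorem}

\begin{proof}
Let $X_p$ count the buyers with value above $p$, and $Y_p$ the sellers with cost below $p$. Then $\FB=\int_0^1\E\min\{X_p,Y_p\}\dd p$ and $\Lambda\le\int_0^1\Pr[X_p=Y_p]\dd p$.

Suppose that $p$ is not an atom, and let $q$ be the probability that a type exceeds $p$. Then $X_p+n-Y_p$ is binomial with parameters $2n$ and $q$. Hence
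\[
\Pr[X_p=Y_p]=\binom{2n}{n}\bigl(q(1-q)\bigr)^n\le\frac{4q(1-q)}{\sqrt{\pi n}},
\qquad
\E\min\{X_p,Y_p\}\ge\frac{\E[X_pY_p]}{n}=nq(1-q).
\]
So $\Lambda\le4\FB/(\sqrt\pi\,n^{3/2})$, and Theorem~\ref{thm:main} gives the upper bound. The converse is proved in Appendix~\ref{app:common}.
\end{proof}

\section{Subsidized Markets and Tightness}

\subsection{The subsidized second best}

The frontier of~\cite{BLWZ26} is
\[
\gamma(\delta)=\inf_{0\le b<1}\Bigl\{g(b)+\frac{b}{1-b}\,\delta\Bigr\}.
\]

\begin{theorem}[Efficiency with a subsidy]\label{thm:subsidy}
If $D>0$ and $s\ge0$, then
\[
\SB_s\ge\FB-D+D\,\gamma(s/D).
\]
For $\lambda\in(0,1]$ and $\delta\ge0$, the infimum of $\SB_{\delta\FB}/\FB$ over instances with $D=\lambda\FB>0$ is exactly $1-\lambda+\lambda\,\gamma(\delta/\lambda)$.
\end{theorem}

\begin{theorem}[Tightness]\label{thm:tight}
For every $\lambda\in[0,1]$, the infimum of $\SB/\FB$ over instances with $\FB>0$ and $\Lambda=\lambda\FB$ is exactly $1-\lambda/2$.
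\end{theorem}

Both upper bounds come from one family of instances.

\begin{lemma}\label{lem:hard}
For $\lambda\in[0,1]$, $b\in(0,1)$, and $\epsilon>0$, there is a graph market with $\FB>0$ and $\Lambda=D=\lambda\FB$ such that, for all $s\ge0$,
\[
\SB_s\le\bigl(1-\lambda+\lambda g(b)+\epsilon\bigr)\FB+\frac{b}{1-b}\,s .
\]
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:subsidy} and~\ref{thm:tight}]
Treat each trade as a block. Lemma~\ref{lem:dual} and Proposition~\ref{prop:lagr} give, for some $a\in[0,1)$,
\[
\SB_s\ge\FB-(1-g(a))D+\frac a{1-a}\,s\ \ge\ \FB-D+D\,\gamma(s/D).
\]
For the matching upper bound, apply Lemma~\ref{lem:hard} with $s=\delta\FB$, and take the infimum over $b$ and $\epsilon$. The case $b=0$ is the trivial bound $\SB_s\le\FB$.

Theorem~\ref{thm:tight} follows from Theorem~\ref{thm:main} and from Lemma~\ref{lem:hard} with $s=0$, letting $b\to1$ and $\epsilon\to0$.
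\end{proof}

\subsection{Tight instances}

We place a hard bilateral instance next to a competitive market whose profit is too small to help it.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Let $z=1-b$ and $\tau\in(0,1)$. Let $Y,Y',Y''$ be independent variables on $[\tau,1]$ with tail $\Pr[Y\ge p]=(\tau/p)^b$ for $\tau\le p\le1$. Each equals $1$ with probability $\tau^b$.

The market has two components. The first has a buyer with value $w_1Y$ and a seller with cost $w_1(1-Y')$. The second has a buyer with value $w_2Y''$, adjacent to two sellers of cost $0$. Their first-best values are
\[
F_1=w_1\tau^{2b}\int_0^1\max\{p,\tau\}^{-b}\max\{1-p,\tau\}^{-b}\dd p,
\qquad
F_2=w_2\tau^b\int_0^1\max\{p,\tau\}^{-b}\dd p .
\]
Choose $w_1,w_2\in[0,1]$, not both zero, with $F_1=\lambda(F_1+F_2)$. A trade in the first component has no rivals, and a trade in the second has rival ask $0$. So $\Lambda=D=F_1=\lambda\FB$. As $\tau\to0$, monotone convergence gives
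\[
w_1\tau^{2b}=(zg(b)+o(1))F_1,\qquad w_2\tau^b=(z+o(1))F_2 .
\]

Take any BIC, interim-IR mechanism. Consider a buyer with value $wY$ and interim service $X(Y)$. The density of $Y$ on $(\tau,1)$ is $b\Pr[Y>p]/p$. By the envelope formula, her expected utility is at least
\[
w\int_0^1X(p)\Pr[Y>p]\dd p\ \ge\ \frac wb\,\E\bigl[X(Y)\,Y\,\1\{Y<1\}\bigr].
\]
Her contribution to $\cG-b\,\cU$ is therefore at most $w\,\E[X\,\1\{Y=1\}]$. In the same way, the seller of the first component, with service $X'$, contributes at most $w_1\E[X'\,(\1\{Y'=1\}-1)]$. The zero-cost sellers contribute at most $0$.

The two agents of the first component are served together, and $\1\{Y=1\}+\1\{Y'=1\}-1\le\1\{Y=Y'=1\}$. Hence
\[
\cG-b\,\cU\le w_1\tau^{2b}+w_2\tau^b .
\]
An expected deficit of at most $s$ means $\cU\le\cG+s$. So $z\,\cG\le w_1\tau^{2b}+w_2\tau^b+bs$. Divide by $z$ and take $\tau$ small.
\end{proof}

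\section{Conclusion}

In matching markets with independent one-dimensional types, the factor $1/2$ applies only to the bargaining range. The rest of the first-best surplus can be kept in full, and this is optimal for every ratio $\Lambda/\FB$. The same inequality gives both the half guarantee and the worst-case convergence rate for balanced double auctions with a common prior.

Our proof relies on the stability of the first-best matching, so it does not cover the multi-dimensional markets of~\cite{BCWWX26}. Whether the loss is at most half the VCG deficit in assignment markets with item-specific values is left open. Our mechanism also uses the priors and an optimal multiplier, and we make no claim about its running time.

\appendix
\section{The lower bound for common priors}\label{app:common}

We prove the converse in Theorem~\ref{thm:common}. All implied constants are absolute.

\paragraph{A binomial estimate.}
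Let $\mu(r,r')=\E|X-Y|$ for independent $X\sim\operatorname{Bin}(n,r)$ and $Y\sim\operatorname{Bin}(n,r')$. Put
\[
\mu_0=\mu(\tfrac12,\tfrac12)=n\binom{2n}n4^{-n}\ge\frac{\sqrt n}2 .
\]
We claim that, on $[0,1]^2$,
\begin{equation}\label{eq:mu}
\mu(r,r')=\mu_0+O\Bigl(n^{3/2}\bigl((r-\tfrac12)^2+(r'-\tfrac12)^2\bigr)\Bigr).
\end{equation}
At $(\frac12,\frac12)$, the derivative in $r$ is $n\bigl(\Pr[T\ge n]-\Pr[T\le n-1]\bigr)$ with $T\sim\operatorname{Bin}(2n-1,\frac12)$. This is zero, and by symmetry so is the derivative in $r'$.

Each second derivative is, in absolute value, at most $2n^2$ times a point probability of a difference of independent binomials. On $[\frac14,\frac34]^2$ such probabilities are $O(n^{-1/2})$, so Taylor's theorem gives~\eqref{eq:mu} there. Elsewhere~\eqref{eq:mu} follows from $0\le\mu\le n$.

\paragraph{The prior.}
Let $m=Kn$ for a constant $K\ge1$ to be chosen, and let $\ell(p)=\ln\frac p{1-p}$. Draw each type so that its image under $\ell$ is uniform on $[-m,m]$. The density on the support is $f(p)=1/(2mp(1-p))$, the mean is $1/2$, and the lowest type is $t_0\le e^{-m}$. Let $q(p)$ be the probability that a type exceeds $p$. Put $a=1/(4m)$ and
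\[
\widehat v=v-a\frac{q(v)}{f(v)}=v-\tfrac12q(v)\,v(1-v),\qquad
\widehat c=c+a\frac{1-q(c)}{f(c)}=c+\tfrac12(1-q(c))\,c(1-c).
\]
These lie in $(0,1)$, and their images under $\ell$ differ from $\ell(v)$ and $\ell(c)$ by at most $\ln2$. Moreover,
\[
\E\,\widehat v=1-\E\,\widehat c=\frac{1-a}2+at_0 .
\]

\paragraph{The loss.}
By the envelope formula, every BIC, interim-IR mechanism has $\cG-a\,\cU\le\E\,W(\widehat v,\widehat c)$. Under budget balance $\cU=\cG$, so $(1-a)\SB\le\E\,W(\widehat v,\widehat c)$.

For either the true or the transformed types, let $r_p$ be the probability that a value exceeds $p$, and $r'_p$ the probability that a cost is below $p$. Both are within $(|\ell(p)|+1)/(2m)$ of $1/2$. Since $\min\{X,Y\}=(X+Y-|X-Y|)/2$,
\[
\E\,W=\frac12\int_0^1\bigl(n(r_p+r'_p)-\mu(r_p,r'_p)\bigr)\dd p .
\]
The function $\ell$ is square integrable, so~\eqref{eq:mu} gives
\[
\FB=\frac{n-\mu_0}2+O\Bigl(\frac{n^{3/2}}{m^2}\Bigr),\qquad
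\E\,W(\widehat v,\widehat c)=\frac{(1-a)n-\mu_0}2+nat_0+O\Bigl(\frac{n^{3/2}}{m^2}\Bigr).
\]
Therefore
\[
(1-a)(\FB-\SB)\ \ge\ \frac{a\mu_0}2-nat_0-O\Bigl(\frac{n^{3/2}}{m^2}\Bigr)
\ \ge\ \frac1{16K\sqrt n}-\frac{e^{-Kn}}{4K}-O\Bigl(\frac1{K^2\sqrt n}\Bigr).
\]
For a sufficiently large absolute constant $K$, the right side is at least $1/(32K\sqrt n)$ for all $n\ge1$. Since $0<\FB\le n/2$, we may take $c_0=1/(16K)$. \qed

\begin{thebibliography}{BCWWX26}
\bibitem[BCGZ18]{BCGZ18} M. Babaioff, Y. Cai, Y. A. Gonczarowski, and M. Zhao. The best of both worlds: Asymptotically efficient mechanisms with a guarantee on the expected gains-from-trade. EC 2018. arXiv:1802.08023.
\bibitem[BCWWX26]{BCWWX26} D. Bergemann, Y. Cai, K. Wang, J. Wu, and R. Xu. Second-best trade is half efficient in multidimensional markets. arXiv:2611.14489, 2026.
\bibitem[BCWZ17]{BCWZ17} J. Brustle, Y. Cai, F. Wu, and M. Zhao. Approximating gains from trade in two-sided markets via simple mechanisms. EC 2017.
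\bibitem[BLWZ26]{BLWZ26} X. Bei, B. Li, W. Wu, and S. Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.
\bibitem[BN09]{BN09} T. B\"orgers and P. Norman. A note on budget balance under interim participation constraints: The case of independent types. \emph{Economic Theory} 39, 2009.
\bibitem[BWZ26]{BWZ26} X. Bei, W. Wu, and S. Zhou. The power of simple mechanisms: A tight $e$-approximation for gains from trade in matching markets. arXiv:2609.37997, 2026.
\bibitem[Dem82]{Dem82} G. Demange. Strategyproofness in the assignment market game. Working paper, \'Ecole Polytechnique, 1982.
\bibitem[DM58]{DM58} A. L. Dulmage and N. S. Mendelsohn. Coverings of bipartite graphs. \emph{Canadian Journal of Mathematics} 10, 1958.
\bibitem[DMSW22]{DMSW22} Y. Deng, J. Mao, B. Sivan, and K. Wang. Approximately efficient bilateral trade. STOC 2022.
\bibitem[GS89]{GS89} T. A. Gresik and M. A. Satterthwaite. The rate at which a simple market converges to efficiency as the number of traders increases. \emph{Journal of Economic Theory} 48, 1989.
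\bibitem[KSS14]{KSS14} Y. Kanoria, D. Saban, and J. Sethuraman. The size of the core in assignment markets. arXiv:1407.2576, 2014.
\bibitem[Leo83]{Leo83} H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy} 91, 1983.
\bibitem[LHB26]{LHB26} T. Le, S. H\"am\"al\"ainen, and C. Barilla. The fiscal limits of efficient trade. arXiv:2610.34460, 2026.
\bibitem[LQRW26]{LQRW26} Z. Liu, Y. Qin, Z. Ren, and Z. Wang. Second-best bilateral trade is $1/2$ efficient. arXiv:2606.03849, 2026.
\bibitem[LQW26]{LQW26} Z. Liu, Y. Qin, and Z. Wang. From bilateral trade to matching markets: Sharp gains from trade. arXiv:2609.30702, 2026.
\bibitem[McA92]{McA92} R. P. McAfee. A dominant strategy double auction. \emph{Journal of Economic Theory} 56, 1992.
\bibitem[MS83]{MS83} R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. \emph{Journal of Economic Theory} 29, 1983.
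\bibitem[Mye81]{Mye81} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research} 6, 1981.
\bibitem[RSW94]{RSW94} A. Rustichini, M. A. Satterthwaite, and S. R. Williams. Convergence to efficiency in a simple market with incomplete information. \emph{Econometrica} 62, 1994.
\bibitem[SW02]{SW02} M. A. Satterthwaite and S. R. Williams. The optimality of a simple market mechanism. \emph{Econometrica} 70, 2002.
\bibitem[Tat05]{Tat05} T. Tatur. On the trade off between deficit and inefficiency and the double auction with a fixed transaction fee. \emph{Econometrica} 73, 2005.
\end{thebibliography}

\end{document}
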